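\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bs}{\mathbf{s}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Gradient flow for multi-channel convolutional networks]
{Global convergence and divergence of gradient flow for
multi-channel linear convolutional networks}
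\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gradient flow for a linear convolutional network with one channel per layer is
known to converge to a critical point of the empirical risk, which need not be a
global minimizer. We study networks with several channels, where balancedness no
longer bounds the weights. For two layers, scalar signals and stride one, we show
that two hidden channels suffice at all filter widths: gradient flow and
small-step gradient descent converge to a global minimizer from almost every
initialization. For every depth, we determine exactly which channel numbers and
strides guarantee convergence of the flow at all filter widths. Networks with the
same number $c\ge2$ of channels in every layer are not among them. There the flow
escapes to infinity for open sets of labels and initializations, although the
data have full rank and a global minimizer exists.
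\end{abstract}

\maketitle

\section{Introduction}

Convolutional neural networks are trained by applying gradient methods to a
non-convex empirical risk. Two basic questions are whether the weights converge,
and whether the limit is a global minimizer. Both are difficult already for linear
networks, because the risk has unbounded sublevel sets and many critical points.

For fully connected linear networks with the square loss, gradient flow converges
to a critical point whatever the widths of the layers \cite{BRTW,CLC}, and so does
gradient descent with small steps \cite{NRT}. The algebraic theory of linear
convolutional networks (LCNs) with one channel per layer was developed in
\cite{KMMT,KMST}. Diederen, Rauhut and Terstiege \cite{DRT} proved that gradient
flow for these networks converges to a critical point if the data have full rank,
and asked when the limit is a global minimizer. More information on the limit is
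obtained in \cite{AKR}. With one channel there can be no general positive answer,
since non-global local minima occur \cite{KMMT}.

Networks used in practice have several channels. A two-layer LCN is then a matrix
factorization followed by a linear map, so results on wide factorizations apply to
it. The recent global convergence theorem of Zhang and Peyr\'e \cite{ZP} needs at
least as many hidden channels as the shorter filter has entries. The results of
\cite{Josz,JL} on narrow factorizations assume a restricted isometry property,
which fails here because the linear map annihilates matrices of rank two.

In this article we show that two hidden channels are enough for global convergence
in two-layer networks, and we find the exact extent to which the convergence
theorem of \cite{DRT} survives the introduction of channels.

\subsection{Linear convolutional networks with channels}

A signal of length $d$ with $c$ channels is a sequence $u=(u_0,\dots,u_{d-1})$ of
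vectors in $\R^c$. An LCN of depth $N$ is a composition
$\alpha_N\circ\dots\circ\alpha_1$ of layers
\[
 (\alpha_i(u))_j=\sum_{n=0}^{k_i-1}w^{(i)}_n u_{js_i+n},\qquad j=0,\dots,d_i-1,
 \qquad w^{(i)}_n\in\R^{c_i\times c_{i-1}} .
\]
Here $k_i$ is the \emph{filter width}, $s_i$ is the \emph{stride}, and the signal
lengths satisfy $d_{i-1}=(d_i-1)s_i+k_i$. The \emph{architecture} consists of
$\bc=(c_0,\dots,c_N)$, $\bk=(k_1,\dots,k_N)$ and $\bs=(s_1,\dots,s_N)$. All weights
together form a vector $w$ in a Euclidean space $\cW$. The network is itself a
convolution, of width $k_1+\sum_{i\ge2}(k_i-1)s_1\cdots s_{i-1}$. We write $\cV$
for the space of all $\R^{c_N\times c_0}$-valued filters of this width, and
$\pi(w)\in\cV$ for the \emph{final filter}. The map $\pi$ is a homogeneous
polynomial of degree $N$ and does not depend on $s_N$.

\subsection{Training by gradient flow}

Let $X$ and $Y$ be the matrices whose columns are $m$ vectorized training inputs
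and labels. Let $T_XV$ be the matrix of outputs of the convolution with filter
$V\in\cV$ on these inputs. For a loss function $\ell$, put
\[
 F(Z)=\sum_{j=1}^m\ell(Z_j,Y_j),\qquad f=F\circ T_X,\qquad \Psi_X=T_X\circ\pi .
\]
The empirical risk is $\cL=f\circ\pi=F\circ\Psi_X$. We study gradient flow and
gradient descent,
\[
 \dot w(t)=-\nabla\cL(w(t))\qquad\text{and}\qquad w_{j+1}=w_j-\eta\nabla\cL(w_j),
\]
started at a point $w_0$.

We call $\ell$ \emph{admissible} if every function $\ell(\cdot,y)$ is real analytic
and tends to $\infty$ at infinity, and \emph{convex} if these functions are convex.
The square loss $\frac12\|z-y\|^2$, the $\ell_p$-loss for even $p$, the
pseudo-Huber loss and the log-cosh loss have both properties.

We call $X$ \emph{non-degenerate} if the differential of $\Psi_X$ is surjective at
every $w$ with $\Psi_X(w)=0$ and $\pi(w)\ne0$. If $XX^\top$ is invertible, as
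assumed in \cite{DRT}, there is no such $w$ and the condition holds. For $c_N=1$ it
also holds for almost every $X$, however small $m$ is (Lemma~\ref{lem:data}).

\subsection{Main results}

Our first result concerns global optimality.

\begin{theorem}\label{thm:global}
Let $N=2$, $c_2=1$ and $c_1\ge2$, and assume that
\begin{equation}\label{eq:width}
 c_0=s_1=1\qquad\text{or}\qquad k_1\ge s_1(k_2-1).
\end{equation}
Let $\ell$ be admissible and convex, $X$ non-degenerate and $Y$ arbitrary.
\begin{enumerate}[(a)]
\item Gradient flow converges for every $w_0$. For almost every $w_0$, the final
filter of the limit minimizes $f$ over all of $\cV$. In particular, the limit is a
global minimizer of $\cL$.
\item For every bounded set $B\subset\cW$ there is $\eta_0>0$ such that, for each
step size $0<\eta\le\eta_0$, the same statements hold for gradient descent with
$w_0\in B$.
\item For the square loss and almost every $Y$, the flow converges exponentially
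fast for almost every $w_0$.
\end{enumerate}
\end{theorem}

Nothing is assumed about the size or the balancedness of the initialization. The
second alternative in \eqref{eq:width} allows any number of input channels, and it
covers the common case of equal filter widths and stride one. One hidden channel is
not enough. Indeed, for $\bc=(1,1,1)$, $\bk=(2,2)$ and stride one, the final filters
are the polynomials $Az^2+Bz+C$ with $B^2\ge4AC$. Among these, $z^2$ is a strict
local minimizer of the Euclidean distance to $z^2+\frac32$, but not a global one.

The main difficulty in Theorem~\ref{thm:global} is to exclude that the weights
escape to infinity. The next results show that they often do.

\begin{definition}
An architecture is \emph{convergent} if gradient flow converges to a critical point
for every output length $d_N$, every admissible loss, every non-degenerate $X$, and
all $Y$ and $w_0$. It is \emph{divergent} if, for the square loss, $d_N=1$ and
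$X=I$, there are $Y$ and $w_0$ with $\|w(t)\|\to\infty$.
\end{definition}

\begin{theorem}\label{thm:deep}
Let $N\ge2$ and fix $\bc$ and $\bs$. If
\begin{equation}\label{eq:star}
 \min\{s_ic_{i-1},\,c_i\}=1\qquad\text{for } i=1,\dots,N,
\end{equation}
where $s_N$ is read as $1$, then $(\bc,\bk,\bs)$ is convergent for every $\bk$.
Otherwise it is divergent for some $\bk$.
\end{theorem}

The setting of \cite{DRT} is $\bc=(1,\dots,1)$. For two layers of stride one we can
also settle the dependence on the filter widths.

\begin{theorem}\label{thm:two}
Let $N=2$ and $s_1=1$. The architecture is convergent in each of the cases
\begin{gather*}
 c_1=1;\qquad \min\{k_1,k_2\}=1;\\
 c_2=1\text{ and }k_1\ge k_2-1;\qquad c_0=1\text{ and }k_2\ge k_1-1 .
\end{gather*}
In all other cases it is divergent.
\end{theorem}

Divergence is not confined to exceptional labels or initializations.

\begin{theorem}\label{thm:open}
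Let all strides be one, and assume that either
\begin{enumerate}[(a)]
\item $N\ge2$, $c_0=\dots=c_N\ge2$ and all $k_i\ge2$, or
\item $\bc=(2,2,1)$, $k_1=2$ and $k_2\ge4$.
\end{enumerate}
Consider the square loss and any $X$ with $XX^\top$ invertible. There are non-empty
open sets of labels $Y$ and of initializations $w_0$ for which $\cL$ attains its
minimum, but
\[
 \|w(t)\|\to\infty\qquad\text{and}\qquad\lim_{t\to\infty}\cL(w(t))>\min\cL .
\]
These labels include some that are fitted exactly by a network of the given
architecture.
\end{theorem}

Part (a) has no analogue for fully connected linear networks. Part (b) shows that
\eqref{eq:width} cannot be dropped from Theorem~\ref{thm:global}, even if a null set
of initializations is discarded.

The proofs in \cite{BRTW,DRT} bound the weights in terms of their product and the
conserved balancedness quantities. With channels, the latter are the matrices
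\[
 \sum_n w_n^{(i+1)\top}w_n^{(i+1)}-\sum_n w_n^{(i)}w_n^{(i)\top},
\]
and no such bound exists. In the polynomial notation of Section~\ref{sec:poly}, the
filters $W_2=R\,(z,1)$ and $W_1=R\,(1,-z)^\top$ are balanced and have product zero
for every $R$. We use no conservation law. Instead, we prove an algebraic lifting
property of $\pi$ and derive from it a \L{}ojasiewicz inequality on entire unbounded
sublevel sets.

\subsection{Outline}

Section~\ref{sec:poly} translates networks into matrix polynomials and establishes
the lifting property. Section~\ref{sec:conv} proves the convergence statements and
Section~\ref{sec:div} the divergence statements. Two explicit examples are computed
in the appendix.

\section{Convolutions and matrix polynomials}\label{sec:poly}

\subsection{From filters to polynomials}

We identify the $i$th filter with the matrix polynomial $W_i(z)=\sum_nw^{(i)}_nz^n$.
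As in the scalar case \cite{KMMT}, substituting one layer into the next gives
\begin{equation}\label{eq:product}
 \pi(w)=W_N(z^{S_N})\cdots W_2(z^{S_2})\,W_1(z^{S_1}),\qquad S_i=s_1\cdots s_{i-1}.
\end{equation}
For stride one, transposing this product identifies an architecture isometrically
with the reversed architecture.

To keep track of zeros at infinity, we also regard a polynomial of degree at most
$n$ as an element of the space $\cF_n$ of real homogeneous forms of degree $n$ in
$x,y$. Thus $\dim\cF_n=n+1$, and $\cF_{-1}=\{0\}$. Zeros of forms are taken in the
complex projective line. The following fact goes back to Sylvester.

\begin{lemma}\label{lem:sylvester}
If $P\in\cF_d$ and $Q\in\cF_e$ have no common zero and $n\ge d+e-1$, then
$P\cF_{n-d}+Q\cF_{n-e}=\cF_n$.
\end{lemma}

\begin{proof}
If one form is zero, the other is a nonzero constant. Otherwise the kernel of
$(u,u')\mapsto Pu+Qu'$ consists of the pairs $(Qr,-Pr)$ with $r\in\cF_{n-d-e}$. The
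image therefore has dimension $(n-d+1)+(n-e+1)-(n-d-e+1)=n+1$.
\end{proof}

Now let $N=2$ and $c_2=1$, and put $a=W_2^\top$, $p=k_2-1$ and $C=c_1$. Sort the
exponents in each column of $W_1$ by their residue modulo $s_1$, so that the column
becomes $\sum_rz^rb_r(z^{s_1})$. Enumerate these \emph{polyphase components} of all
columns as $b_1,\dots,b_J$. By \eqref{eq:product}, after reordering coordinates,
\begin{equation}\label{eq:standard}
 \pi(a,b_1,\dots,b_J)=(a^\top b_1,\dots,a^\top b_J)\in\bigoplus_j\cF_{p+q_j},
 \qquad a\in\cF_p^{\,C},\quad b_j\in\cF_{q_j}^{\,C}.
\end{equation}
If $k_1\ge s_1(k_2-1)$, the direct sum is all of $\cV$, and each $b_j$ has at least
$\lfloor k_1/s_1\rfloor\ge p$ coefficients. Hence
\begin{equation}\label{eq:degrees}
 q_j\ge p-1\qquad\text{for all }j .
\end{equation}
If $c_0=s_1=1$, then $J=1$, and \eqref{eq:degrees} holds after exchanging $a$ and
$b_1$ if necessary. So \eqref{eq:width} always leads to \eqref{eq:standard} with
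\eqref{eq:degrees}.

\subsection{A lifting property}

By an \emph{arc} we mean a real analytic curve defined for $t$ near $0$.

\begin{definition}
A homogeneous polynomial map $\Psi$ of degree $N\ge1$ between Euclidean spaces has
the \emph{lifting property} if for every arc $w(t)$ with $\Psi(w(0))=0$ there is an
arc $\xi(t)$ such that
\begin{equation}\label{eq:lift}
 \dd\Psi_{w(t)}\,\xi(t)=\Psi(w(t))/t .
\end{equation}
\end{definition}

By Euler's identity, $\xi=w/(Nt)$ always solves \eqref{eq:lift}. The requirement is
that there be a solution without a pole. We will use that an analytic family of
linear maps which is surjective at $t=0$ has an analytic right inverse near $t=0$.
The next lemma is the algebraic core of the article.

\begin{lemma}\label{lem:core}
If \eqref{eq:degrees} holds, the map \eqref{eq:standard} has the lifting property.
\end{lemma}

\begin{proof}
Let $a(t),b_j(t)$ be arcs with $a(0)^\top b_j(0)=0$ for all $j$. We need arcs
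$\tilde a,\tilde b_j$ with
\[
 a^\top b_j/t=\tilde a^\top b_j+a^\top\tilde b_j\qquad\text{for all }j.
\]
If $a(0)=0$, take $\tilde a=a/t$ and $\tilde b_j=0$. Otherwise write $a(0)=g_0h_0$,
where $g_0\in\cF_e$ and the entries of $h_0\in\cF_{p-e}^{\,C}$ have no common zero.
Choose $\gamma\in\R^C$ such that $\gamma^\top h_0$ is nonzero and does not vanish at
any zero of $g_0$. Then choose $\gamma'\in\R^C$ such that $\gamma'^\top h_0$ does not
vanish at any zero of $\gamma^\top h_0$. Each choice only has to avoid finitely many
proper subspaces of $\R^C$.

By Lemma~\ref{lem:sylvester}, multiplication $\cF_e\times\cF_{p-e}\to\cF_p$ is a
submersion at $(g_0,\gamma^\top h_0)$. The implicit function theorem gives arcs
$g(t)$ and $h(t)$ with
\[
 \gamma^\top a=gh,\qquad g(0)=g_0,\qquad h(0)=\gamma^\top h_0 .
\]
Since $a(0)=g_0h_0$ and $h_0^\top b_j(0)=0$, both
\[
 \tilde a=(a-gh_0)/t\qquad\text{and}\qquad r_j=h_0^\top b_j/t\in\cF_{p-e+q_j}
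\]
are arcs. They satisfy $a^\top b_j/t=\tilde a^\top b_j+gr_j$.

The forms $h(0)$ and $\gamma'^\top a(0)=g_0\,\gamma'^\top h_0$ have no common zero.
Their degrees are $p-e$ and $p$, and $p-e+q_j\ge(p-e)+p-1$ by \eqref{eq:degrees}. So
Lemma~\ref{lem:sylvester} yields arcs $u_j\in\cF_{q_j}$ and $u_j'\in\cF_{q_j-e}$ with
$r_j=hu_j+(\gamma'^\top a)u_j'$. Multiplying by $g$, we obtain
\[
 gr_j=a^\top(\gamma u_j+\gamma'gu_j'),
\]
and we take $\tilde b_j=\gamma u_j+\gamma'gu_j'\in\cF_{q_j}^{\,C}$.
\end{proof}

\begin{proposition}\label{prop:lifting}
The map $\pi$ has the lifting property for the architectures of
Theorem~\ref{thm:global}, for those satisfying \eqref{eq:star}, and in the four cases
listed in Theorem~\ref{thm:two}.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:core} covers Theorem~\ref{thm:global}. Together with transposition, it
also covers the last two cases of Theorem~\ref{thm:two}.

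Assume \eqref{eq:star}. If $0<i<N$ and $c_i\ge2$, then $c_{i-1}=s_i=c_{i+1}=1$. Cut
the network at all hidden levels with one channel. Each resulting block is either a
single layer, or a pair of layers of the form \eqref{eq:standard} with $J=1$. The map
from the weights of a block to its filter thus has the lifting property, trivially in
the first case and by Lemma~\ref{lem:core} in the second. By \eqref{eq:product},
$\pi(w)$ is the product of the block filters, evaluated at powers of $z$. The leftmost
factor is a column, the rightmost is a row, and the others are scalars. Hence
$\pi(w(0))=0$ forces one block filter to vanish at $t=0$. Taking the lift for that
block, and zero in all other blocks, solves \eqref{eq:lift}. This includes the case
$c_1=1$ of Theorem~\ref{thm:two}.

Finally, let $N=2$ and $k_2=1$, so that $W_2$ is a constant matrix. Let $\Pi$ be the
orthogonal projection onto its kernel at $t=0$. Then $W_2\Pi$ and $(I-\Pi)W_1$ vanish
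at $t=0$, and
\[
 W_2W_1/t=(W_2\Pi/t)\,W_1+W_2\,\bigl((I-\Pi)W_1/t\bigr).
\]
The case $k_1=1$ follows by transposition.
\end{proof}

\begin{lemma}\label{lem:data}
If $\pi$ has the lifting property and $X$ is non-degenerate, then $\Psi_X$ has the
lifting property. If $c_N=1$, almost every $X$ is non-degenerate.
\end{lemma}

\begin{proof}
Let $\Psi_X(w(0))=0$. If $\pi(w(0))=0$, a lift for $\pi$ is a lift for $\Psi_X$.
Otherwise $\dd\Psi_X$ is surjective at $w(0)$, so \eqref{eq:lift} can be solved.

Let $c_N=1$ and $\pi(w)\neq0$. The rows of the matrix of the network are distinct
shifts of one nonzero vector, so they are linearly independent. Thus
$X\mapsto\Psi_X(w)$ is surjective, and $(w,X)\mapsto\Psi_X(w)$ is a submersion on the
open set where $\pi(w)\ne0$. By the parametric transversality theorem, $0$ is a
regular value of $\Psi_X$ on $\{\pi\ne0\}$ for almost every $X$.
\end{proof}

\section{Convergent gradient flows}\label{sec:conv}

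In the first two subsections, $\Psi$ is any map with the lifting property, $F$ is real
analytic and tends to $\infty$ at infinity, and $\cL=F\circ\Psi$. Gradient flow of a
smooth function bounded from below exists for all $t\ge0$, since the Cauchy--Schwarz
inequality gives $\|w(t)-w_0\|^2\le t\,(\cL(w_0)-\inf\cL)$.

\subsection{A \L{}ojasiewicz inequality on unbounded sublevel sets}

We use standard facts on globally subanalytic sets, that is, sets definable in the
o-minimal structure $\R_{\mathrm{an}}$ \cite{vdD,vdDM}.
\begin{itemize}
\item Polynomials and restrictions of analytic functions to compact cubes are
definable, and so is everything obtained from them by first-order formulas.
\item A definable subset of $\R$ is a finite union of points and intervals.
\item A definable family of non-empty sets has a definable selection.
\item For a definable curve $\varphi$ on $(0,\varepsilon)$ there are integers $e\ge2$
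and $\beta\ge0$ and an arc $u$ such that $\varphi(t^e)=t^{-\beta}u(t)$ for small $t>0$
(Puiseux expansion).
\end{itemize}
Testing a gradient inequality on a curve of almost minimal gradient is an idea of
Kurdyka \cite{Kur}. Inequalities with the weight $\|w\|$ appear in \cite{DG,JT}. In
general their exponent may equal one, which is too weak to bound trajectories. The
lifting property makes it smaller than one.

\begin{proposition}\label{prop:loja}
For every $T\ge\min F$ there are a finite set $E\subset\R$, an exponent
$\mu\in[\frac12,1)$ and $K>0$ such that
\begin{equation}\label{eq:loja}
 \dist(\cL(w),E)^\mu\le K\,(1+\|w\|)\,\|\nabla\cL(w)\|\qquad\text{whenever }\cL(w)\le T.
\end{equation}
\end{proposition}

\begin{proof}
Put $\cS=\{\cL\le T\}$ and $G(w)=(1+\|w\|)\|\nabla\cL(w)\|$. Since $\Psi(\cS)$ is
bounded, the set $\cS$ and the restrictions of $\cL$ and $G$ to it are definable. We
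show that each $r_0\in[\min F,T]$ admits $\mu\in[\frac12,1)$ and $K$ such that
$|\cL(w)-r_0|^\mu\le KG(w)$ for all $w\in\cS$ with $\cL(w)$ in a neighborhood of $r_0$.
Finitely many such neighborhoods of radius at most one cover $[\min F,T]$. We can then
take their centers as $E$, together with the largest $\mu$ and $K$.

We treat the values above $r_0$; those below are handled in the same way. For small
$\varepsilon$, the interval $(r_0,r_0+\varepsilon)$ is disjoint from $\cL(\cS)$ or
contained in it. Only the second case needs an argument. Let $G_*(r)$ be the infimum of
$G$ on $\{\cL=r\}$. Definable selection and Puiseux expansion give $e\ge2$ and a curve
$w(t)=t^{-\beta}u(t)$ in $\cS$ with
\begin{equation}\label{eq:talweg}
 \cL(w(t))=r_0+t^e,\qquad G(w(t))\le G_*(r_0+t^e)+t^e .
\end{equation}
Here $u$ is an arc, and we may assume that $u(0)\ne0$ if $\beta>0$.

We claim that there are vectors $v(t)$ with
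\begin{equation}\label{eq:short}
 \dd\Psi_{w(t)}v(t)=\dd\Psi_{w(t)}w'(t),\qquad\|v(t)\|=O(1+\|w(t)\|)\quad(t\to0).
\end{equation}
If $\beta=0$, take $v=w'$. If $\beta>0$, then $\Psi(u(t))=t^{N\beta}\Psi(w(t))\to0$, so
the arc $u$ has a lift $\xi$ as in \eqref{eq:lift}. By Euler's identity, $u/t-N\xi$ lies
in the kernel of $\dd\Psi_{u(t)}$. By homogeneity, this is also the kernel of
$\dd\Psi_{w(t)}$. Hence
\[
 v=w'+\beta t^{-\beta}(u/t-N\xi)=t^{-\beta}(u'-N\beta\xi)
\]
satisfies \eqref{eq:short}.

Differentiating the identity in \eqref{eq:talweg} now gives, for some constant $K_0$,
\[
 e\,t^{e-1}=\langle\nabla\cL(w(t)),v(t)\rangle\le K_0\,G(w(t))
 \le K_0\bigl(G_*(r_0+t^e)+t^e\bigr).
\]
For small $t$ this implies $t^{e-1}\le K_0G_*(r_0+t^e)$, which is the assertion with
$\mu=1-1/e$.
\end{proof}

\subsection{Convergence to a critical point}

For definable functions, Josz \cite{Josz} showed that boundedness of gradient flow
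implies convergence of gradient descent with small steps. Inequality \eqref{eq:loja}
gives both directly.

\begin{theorem}\label{thm:general}
For every bounded set $B$ there are $R$ and $\eta_0>0$ with the following property. For
all $w_0\in B$, gradient flow, and gradient descent with any step size
$0<\eta\le\eta_0$, stay in the ball $\{\|w\|\le R\}$ and converge to a critical point
of $\cL$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:loja} with $T=\sup_B\cL$, and put
\[
 M=\int_{\min F}^T\dist(r,E)^{-\mu}\,\dd r<\infty .
\]
Along a non-constant trajectory of the flow, $\cL$ is strictly decreasing, so it lies in
$E$ at only finitely many times. By \eqref{eq:loja},
\[
 \int_0^\infty\frac{\|\dot w\|}{1+\|w\|}\,\dd t
 \le K\int_0^\infty\frac{\|\nabla\cL(w)\|^2}{\dist(\cL(w),E)^\mu}\,\dd t\le KM .
\]
Therefore $1+\|w(t)\|\le e^{KM}(1+\|w_0\|)$. Inserting this bound in the first integral
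shows that the trajectory has finite length. It thus converges, and its limit is a
critical point.

For gradient descent let $\eta\le1$, and put $\Delta_j=\cL(w_j)-\cL(w_{j+1})$ and
$e_j=\dist(\cL(w_j),E)$. Consider a nonzero step with $\cL(w_j)\le T$ and
\begin{equation}\label{eq:descent}
 \Delta_j\ge\tfrac\eta2\|\nabla\cL(w_j)\|^2 .
\end{equation}
Then, with a constant $K'$ that does not depend on $\eta$ or $j$,
\begin{equation}\label{eq:step}
\begin{split}
 \frac{\|w_{j+1}-w_j\|}{1+\|w_j\|}
 &\le\min\bigl\{2K\Delta_je_j^{-\mu},\sqrt{2\Delta_j}\bigr\}
 \le\frac{K'\Delta_j}{(e_j+\Delta_j)^\mu}\\
 &\le K'\int_{\cL(w_{j+1})}^{\cL(w_j)}\dist(r,E)^{-\mu}\,\dd r .
\end{split}
\end{equation}
For the middle inequality, use the first entry of the minimum if $e_j\ge\Delta_j$.
Otherwise use the second, together with $\mu\ge\frac12$ and $\Delta_j\le T-\min F$.

Let $R=e^{\max\{K,K'\}M}\sup_B(1+\|w\|)$. Choose $\eta_0\le1$ such that
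$\eta_0\|\nabla\cL\|\le1$ and $\eta_0\|\nabla^2\cL\|\le1$ on the ball of radius $R+1$. By
Taylor's formula, \eqref{eq:descent} holds whenever $\|w_j\|\le R$ and $\eta\le\eta_0$.
If it holds for the steps $0,\dots,j$, summing \eqref{eq:step} gives
$1+\|w_{j+1}\|\le e^{K'M}(1+\|w_0\|)\le R$. By induction all iterates stay in the ball,
and $\sum_j\|w_{j+1}-w_j\|\le RK'M$. So they converge, and $\nabla\cL(w_j)\to0$.
\end{proof}

Proposition~\ref{prop:lifting}, Lemma~\ref{lem:data} and Theorem~\ref{thm:general} prove
the convergence statements of Theorems~\ref{thm:deep} and~\ref{thm:two}.

\subsection{Convergence to a global minimizer}

A second channel provides directions in which the final filter does not change at all.
We use them to find negative curvature. The same relation between two coprime forms was
used by Legat, Yuan and Parrilo \cite{LYP} to exclude spurious local minima in
decompositions into sums of two squares.

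\begin{lemma}\label{lem:saddle}
Let $\pi$ be given by \eqref{eq:standard}, with \eqref{eq:degrees} and $C\ge2$. Let $f$
be twice continuously differentiable, and let $w$ be a critical point of $\cL=f\circ\pi$
at which the Hessian is positive semidefinite. Then $\dd f_{\pi(w)}=0$.
\end{lemma}

\begin{proof}
Fix $j$, and let $\lambda$ be the restriction of $\dd f_{\pi(w)}$ to the $j$th summand
$\cF_{p+q_j}$. Write the first two entries of $a$ as $(a_1,a_2)=g\,(h_1,h_2)$, where
$h_1,h_2\in\cF_d$ have no common zero and $d\le p$. If $a_1=a_2=0$, we take $g=0$, $d=0$
and $(h_1,h_2)=(1,0)$.

Suppose that $d>q_j$. Then $d=p=q_j+1$ by \eqref{eq:degrees}, and $a_1,a_2$ have no
common zero. Criticality with respect to $b_j$ implies that $\lambda$ vanishes on
$a_1\cF_{q_j}+a_2\cF_{q_j}$. This space is $\cF_{p+q_j}$ by Lemma~\ref{lem:sylvester}.

Suppose that $d\le q_j$. For $r\in\cF_{q_j-d}$, let $\xi$ be the direction that changes
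only $b_j$, by $\tilde b_j=r\,(h_2,-h_1,0,\dots,0)^\top$. Since $a^\top\tilde b_j=0$, the
risk is constant on the line $w+\R\xi$. Thus $\nabla^2\cL(w)[\xi,\xi]=0$, and
semidefiniteness implies that $\xi$ is in the kernel of the Hessian. For the direction
$\xi'$ that changes only $a$, by an arbitrary $\tilde a$, we obtain
\[
 0=\nabla^2\cL(w)[\xi,\xi']=\lambda(\tilde a^\top\tilde b_j)
 =\lambda(r\tilde a_1h_2-r\tilde a_2h_1).
\]
The products $r\tilde a_\nu$ span $\cF_{p+q_j-d}$. Hence $\lambda$ vanishes on
$h_1\cF_{p+q_j-d}+h_2\cF_{p+q_j-d}$, which is $\cF_{p+q_j}$ because $p+q_j\ge2d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
By Proposition~\ref{prop:lifting}, Lemma~\ref{lem:data} and Theorem~\ref{thm:general},
both methods converge to a critical point $w_\infty$. By Lemma~\ref{lem:saddle}, either
$\pi(w_\infty)$ minimizes the convex function $f$, or $\nabla^2\cL(w_\infty)$ has a
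negative eigenvalue. To exclude the second case we use \cite[Theorem~2]{Lee}: if a $C^1$
map of $\R^n$ to itself has an everywhere invertible differential, then the points whose
orbits converge to a fixed point with an eigenvalue of modulus greater than one form a
null set.

For (a), apply this to the time-one map of the flow. It is a local diffeomorphism, and its
differential at a critical point is $\exp(-\nabla^2\cL)$. For (b), multiply $\cL$ by a
smooth compactly supported function that equals one on the ball of radius $R+1$. This
does not change the iterates starting in $B$. The new Hessian is bounded, so after
decreasing $\eta_0$ the differential $I-\eta\nabla^2\cL$ of the iteration is invertible
everywhere, and the same theorem applies.

For (c), let $\bar Y$ be the orthogonal projection of $Y$ onto $T_X\cV$, so that
$\cL-\min f=\frac12\|\Psi_X-\bar Y\|^2$. By Sard's theorem, $\bar Y$ is a regular value
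of $\Psi_X\colon\cW\to T_X\cV$ for almost every $Y$. By (a), $\Psi_X(w_\infty)=\bar Y$ for
almost every $w_0$. Near such a limit we have $\|\nabla\cL\|^2\ge\kappa(\cL-\min f)$ for
some $\kappa>0$. Hence $\cL(w(t))-\min f=O(e^{-\kappa t})$. For large $t$, the remaining
length of the trajectory is at most $2\sqrt{(\cL(w(t))-\min f)/\kappa}$.
\end{proof}

\section{Divergent gradient flows}\label{sec:div}

\subsection{Traps}

Our examples rest on a sign that cannot change while the final filter stays in a small
neighborhood. Razin and Cohen \cite{RC} used the sign of a determinant in this way for
matrix completion, where an unobserved entry of the product diverges. Here the product
is fully observed and remains bounded. The next lemma is a version of the standard fact
that an invariant region without critical points forces divergence; compare
\cite[Theorem~1(i)]{Lau}.

\begin{definition}
Let $\pi\colon\cW\to\cV$ be a polynomial map between Euclidean spaces. A \emph{trap}
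consists of a point $V_0$, an open set $U\subset\cV\setminus\{0\}$ containing it, and an
open and relatively closed subset $\Omega$ of $\pi^{-1}(U)$, such that $\dd\pi$ is
surjective on $\Omega$ and $V_0$ is a boundary point of $\pi(\Omega)$.
\end{definition}

The set $\pi(\Omega)$ is open, so it does not contain $V_0$.

\begin{lemma}\label{lem:trap}
For every trap there is $\varepsilon>0$ with the following property. Let
$V^*\notin\pi(\Omega)$ and $w_0\in\Omega$, and let both $V^*$ and $\pi(w_0)$ have distance
less than $\varepsilon$ from $V_0$. Then the gradient flow of
$\frac12\|\pi(w)-V^*\|^2$ from $w_0$ stays in $\Omega$, and $\|w(t)\|\to\infty$.
\end{lemma}

\begin{proof}
Choose $\varepsilon$ such that $U$ contains the closed ball of radius $3\varepsilon$ around
$V_0$. Since the risk decreases, $\pi(w(t))$ stays in this ball. By connectedness, $w(t)$
stays in $\Omega$. If $\|w(t)\|$ did not tend to infinity, the trajectory would have an
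accumulation point $\bar w$, which would lie in $\Omega$. Accumulation points of gradient
flows are critical. Surjectivity of $\dd\pi_{\bar w}$ would then give $\pi(\bar w)=V^*$, a
contradiction.
\end{proof}

\subsection{Open sets of divergent trajectories}

\begin{proposition}\label{prop:open}
For the architectures of Theorem~\ref{thm:open}, $\pi$ has a trap such that every
neighborhood of $V_0$ contains a non-empty open subset of $\pi(\cW)\setminus\pi(\Omega)$.
\end{proposition}

\begin{proof}[Proof in case (a)]
Let $c$ be the number of channels, $n=k_1-1\ge1$ and $D=\sum_i(k_i-1)>n$. We first recall,
with proofs, some classical facts on divisors of matrix polynomials \cite{GLR}.

\emph{Divisors.} Call a real $c\times c$ matrix polynomial $P$ of degree $e$ \emph{simple}
if its coefficient of $z^e$ is invertible and $\det P$ has $ce$ distinct real zeros. At
each zero $\zeta$, the kernel of $P(\zeta)$ is a line $\R\phi_\zeta$. Moreover, $P^{-1}$ has
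a simple pole there, and the columns of the residue lie in this line. Consequently:
\begin{equation}\label{eq:divide}
\parbox{0.82\textwidth}{if a polynomial row vector $u$ satisfies $u(\zeta)\phi_\zeta=0$ at
all zeros of $\det P$, then $uP^{-1}$ is a polynomial. If also $\deg u<e$, then $u=0$.}
\end{equation}
Let $V$ be simple and let $\Lambda$ be a set of $cn$ zeros of $\det V$. Let
$\theta(V,\Lambda)$ be the determinant of the linear map
$u\mapsto(u(\zeta)\phi_\zeta)_{\zeta\in\Lambda}$ on row vectors of degree less than $n$. We
claim that $\theta(V,\Lambda)\ne0$ if and only if $V=QP$ for a matrix polynomial $Q$ and a
simple $P$ of degree $n$ whose determinant has zero set $\Lambda$.

Indeed, such a $P$ has the same kernels as $V$ on $\Lambda$, so $\theta\ne0$ by
\eqref{eq:divide}. Conversely, if $\theta\ne0$, we can solve $P(\zeta)\phi_\zeta=0$,
$\zeta\in\Lambda$, row by row for $P=z^nI+(\text{lower terms})$. This $P$ is simple with
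zero set $\Lambda$, and \eqref{eq:divide} applied to the rows of $V$ gives $V=QP$. The
quotient $Q$ is again simple.

By \eqref{eq:divide}, the kernel vectors of a simple polynomial of positive degree span
$\R^c$. The claim with $n=1$ therefore splits off a linear factor. By induction, every
simple polynomial of positive degree is a product of real linear factors. In particular,
all simple polynomials of degree $D$ belong to $\pi(\cW)$.

\emph{Surjectivity.} Let $QP$ be simple, where $Q$ and $P$ have degrees $d$ and $e$ and
invertible leading coefficients. Suppose that $\tilde QP+Q\tilde P=0$ with
$\deg\tilde Q\le d$ and $\deg\tilde P\le e$. The matrix
$Q^{-1}\tilde Q=-\tilde PP^{-1}$ has no poles, because $\det Q$ and $\det P$ have no common
zero. It is bounded at infinity, hence constant. So the differential of multiplication has
rank $c^2(d+1)+c^2(e+1)-c^2=c^2(d+e+1)$ and is surjective. By induction on the number of
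factors, $\dd\pi_w$ is surjective whenever $\pi(w)$ is simple of degree $D$.

\emph{A change of sign.} Take monic polynomials $g_1,\dots,g_c$ of degree $D$ with
altogether $cD$ distinct real zeros. Let $\Lambda$ consist of $n-1$ zeros of $g_1$, of
$n+1$ zeros $\zeta_0,\dots,\zeta_n$ of $g_2$, and of $n$ zeros of each other $g_j$. With the
unit vectors $e_j$ of $\R^c$, put
\[
 V_\tau=\diag(g_1,\dots,g_c)+\tau\,r\,e_1e_2^\top,\qquad r(z)=(z-\zeta_1)\cdots(z-\zeta_n).
\]
At a zero of $g_j$ in $\Lambda$, the kernel vector of $V_\tau$ is $e_j$, except that
$\phi_{\zeta_0}=e_2-\tau\frac{r(\zeta_0)}{g_1(\zeta_0)}e_1$. So $\theta(V_\tau,\Lambda)$ is
affine in $\tau$. Let $u$ be in the kernel of the map defining $\theta$. Then $u_j=0$ for
$j\ge2$, and $u_1$ has $n-1$ prescribed zeros. The only remaining condition is
$\tau u_1(\zeta_0)=0$. The kernel is therefore nonzero exactly for $\tau=0$, and
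$\theta(V_\tau,\Lambda)$ is a nonzero multiple of $\tau$. We choose bases so that the factor
is positive.

On a small ball $U$ around $V_0$ all polynomials are simple. The selected zeros
$\Lambda(V)$ and their kernel vectors extend continuously to $U$, where for a zero of $g_j$
we normalize the $j$th entry to one. Write $\theta(V)=\theta(V,\Lambda(V))$ and
\[
 \Omega=\{w\in\pi^{-1}(U):\ \det W_1\text{ has zero set }\Lambda(\pi(w)),\ \theta(\pi(w))<0\}.
\]
On $\pi^{-1}(U)$, every $W_i$ has an invertible leading coefficient. So the zeros of
$\det W_1$ are $cn$ of the distinct zeros of $\det\pi(w)$, and this selection is locally
constant. Where it equals $\Lambda(\pi(w))$, the claim gives $\theta(\pi(w))\neq0$. Hence
$\Omega$ is open and relatively closed. Factoring $Q$ into linear factors shows that
$\pi(\Omega)=\{V\in U:\theta(V)<0\}$. This set contains $V_\tau$ for small $\tau<0$. The open
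subset $\{V\in U:\theta(V)>0\}$ of $\pi(\cW)$ contains $V_\tau$ for small $\tau>0$.
\end{proof}

\begin{proof}[Proof in case (b)]
Put $D=k_2\ge4$. In terms of forms, $\pi(a,B)=a^\top B$ with $a\in\cF_{D-1}^{\,2}$ and
$B\in\cF_1^{\,2\times2}$. Let $h=x^{D-4}+2y^{D-4}$ and
\[
 V_\tau=\bigl(x^2y^2h+\tau(x^D+y^D),\ x^D-y^D\bigr).
\]
For $\tau\ne0$ we have $V_\tau=\pi(w_\tau)$, where $w_\tau$ is given by
\[
 a=\begin{pmatrix}y^{D-1}+x^2yh/(2\tau)\\ x^{D-1}+xy^2h/(2\tau)\end{pmatrix},\qquad
 B=\begin{pmatrix}\tau y&-y\\ \tau x&x\end{pmatrix},\qquad\det B=2\tau xy .
\]
For $(r,s)$ in the square $Q=[-\frac13,\frac13]^2$, let $\theta_V(r,s)$ be the determinant
with rows $V(r,1)$ and $V(1,s)$. Then
\begin{align*}
 \theta_{V_\tau}(r,s)={}&\bigl(r^2h(r,1)+\tau(1+r^D)\bigr)(1-s^D)\\
 &+\bigl(s^2h(1,s)+\tau(1+s^D)\bigr)(1-r^D).
\end{align*}
This is positive on $Q$ for $\tau>0$, and positive on $\partial Q$ for $\tau=0$. Its value at
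the origin is $2\tau$. The two entries of $V_0$ have no common zero. Let $U$ be an open
neighborhood of $V_0$ on which the entries of $V$ have no common zero and $\theta_V>0$ on
$\partial Q$.

If $V=a^\top B\in U$, then $\det B$ is a nonzero quadratic form. Otherwise $V\adj B=0$, and a
nonzero column of $\adj B$ would be a relation with linear coefficients between two coprime
forms of degree $D>1$. Suppose in addition that $\det B$ vanishes at $\zeta_1=(r,1)$ and
$\zeta_2=(1,s)$, where $(r,s)\in Q$. These vectors are linearly independent, so both zeros are
simple. We make two observations.

First, $\theta_V(r,s)\ne0$. Indeed, the row space of $B(\zeta_j)$ is spanned by
$V(\zeta_j)\ne0$. If these two rows were proportional, $B(\zeta_1)$ and $B(\zeta_2)$ would have
a common kernel vector $\phi\ne0$. Since $B$ is linear, $B\phi$ and $\det B$ would vanish
identically.

Second, $\dd\pi$ is surjective at $(a,B)$. Let $\phi_j$ span the kernel of $B(\zeta_j)$. The
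variations $\tilde a^\top B$ form a space of dimension $2D$, which is annihilated by the two
functionals $\tilde V\mapsto\tilde V(\zeta_j)\phi_j$. On the variations $a^\top\tilde B$ these
functionals take arbitrary values, because $a(\zeta_j)\neq0$ and the matrices
$\tilde B(\zeta_1),\tilde B(\zeta_2)$ can be prescribed. The rank is thus $2D+2=\dim\cV$.

Let $\Omega$ be the set of points of $\pi^{-1}(U)$ for which there is $(r,s)\in Q$ with
\[
 \det B(r,1)=\det B(1,s)=0\qquad\text{and}\qquad\theta_V(r,s)\le0 .
\]
It is relatively closed because $Q$ is compact. On $\Omega$ we have $\theta_V(r,s)<0$, so
$(r,s)$ is interior to $Q$. As simple real zeros persist under perturbation, $\Omega$ is open.
It contains $w_\tau$ for small $\tau<0$. For small $\tau>0$, every $V$ near $V_\tau$ has
$\theta_V>0$ on $Q$ and thus lies outside $\pi(\Omega)$. It lies in $\pi(\cW)$ because $\dd\pi$
is surjective at $w_\tau$.
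\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:open}]
Equip $\cV$ with the Euclidean norm $\|V\|_X=\|T_XV\|$. Then
$f(V)=\frac12\|V-V^*\|_X^2+\min f$, where the least squares filter $V^*$ is a surjective linear
function of $Y$. Take the trap of Proposition~\ref{prop:open} and $\varepsilon$ from
Lemma~\ref{lem:trap}. Let $O$ be a non-empty open subset of $\pi(\cW)\setminus\pi(\Omega)$ in
the $\varepsilon$-ball around $V_0$. Consider all labels with $V^*\in O$, and all
$w_0\in\Omega$ with $\pi(w_0)$ in that ball. Then $\min\cL=\min f$ is attained, and
$\|w(t)\|\to\infty$. Moreover, $\cL(w(t))-\min\cL\ge\frac12\dist(V^*,\pi(\Omega))^2>0$. The
labels $T_XV^*$ with $V^*\in O$ can be fitted exactly.
\end{proof}

\subsection{Completing the classification}\label{sec:class}

From now on we use the square loss with $d_N=1$ and $X=I$. Then
$\cL(w)=\frac12\|\pi(w)-V^*\|^2$ in the coefficient norm, and the target $V^*\in\cV$ is
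arbitrary. We call a restriction $\pi\colon\cW_0\to\cV_0$ to linear subspaces a
\emph{reduction} if $\nabla\cL(\cW_0)\subset\cW_0$ for every target in $\cV_0$. A flow starting
in $\cW_0$ is then the gradient flow of the restricted risk. By Lemma~\ref{lem:trap} with
$V^*=V_0$, an architecture is divergent as soon as one of its reductions has a trap. We use three
kinds of reductions, which can be applied one after another.

\emph{Deletion.} Set all weights attached to some channels equal to zero, together with the
corresponding rows or columns of $V$. The gradient in these weights vanishes. For a hidden channel
this is because both its incoming and its outgoing weights are zero. For an input or output
channel, the corresponding part of the residual $\pi(w)-V^*$ is zero. Polyphase components in
\eqref{eq:standard} can be deleted like input channels.

\emph{Grading.} Assign a residue $e^{(i)}_\nu$ modulo $k$ to each channel $\nu$ at each level $i$.
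In the entry $(\nu,\nu')$ of $W_i$, allow only exponents congruent to
$e^{(i)}_\nu-e^{(i-1)}_{\nu'}$. In $V$, allow only those congruent to
$e^{(N)}_\nu-e^{(0)}_{\nu'}$. For stride one this is a reduction. Indeed, the derivative of $\pi$
in a forbidden coefficient contains only forbidden exponents, so it is orthogonal to the residual.

\emph{Symmetry.} If $\pi$ intertwines an orthogonal map of $\cW$ with one of $\cV$, restrict it to
the two fixed spaces. For a fixed target the risk is invariant, so its gradient at a fixed point is
fixed.

\begin{lemma}\label{lem:examples}
For each of the following architectures with stride one, grading and symmetry give a reduction
that has a trap and whose domain is invariant under rescaling $W_2$:
\begin{enumerate}[(a)]
\item $\bc=(1,2,2,1)$ and $\bk=(6,3,6)$;
\item $\bc=(2,2,1)$, $k_1\ge3$ and $k_2\ge k_1+2$.
\end{enumerate}
\end{lemma}

The proof is given in the appendix.

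\begin{proof}[Proof of Theorem~\ref{thm:two}]
Only divergence remains to be shown. Suppose that none of the four cases holds. Then
$c_1,k_1,k_2\ge2$, and $c_0$ and $c_2$ are not both one. If $c_0,c_2\ge2$, delete channels until
$\bc=(2,2,2)$ and use Proposition~\ref{prop:open}. Otherwise, up to transposition, we have $c_2=1$,
$c_0\ge2$ and $k_2\ge k_1+2$. Delete channels until $\bc=(2,2,1)$. Then use
Proposition~\ref{prop:open} if $k_1=2$, and Lemma~\ref{lem:examples}(b) if $k_1\ge3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Again only divergence remains. Suppose that \eqref{eq:star} fails at $i$. We select a block of two
or three consecutive layers.

If some $0<j<N$ has $c_j\ge2$ and $s_j\ge2$, take the layers $j,j+1$ with channels $(1,2,1)$ and
widths $(2s_j,4)$. Keeping only two polyphase components in \eqref{eq:standard} turns this block
into the network with $\bc=(2,2,1)$ and $\bk=(2,4)$.

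Otherwise $s_j=1$ for every $0<j<N$ with $c_j\ge2$, and hence $c_{i-1},c_i\ge2$. If $i=1$, take the
layers $1,2$ with channels $(2,2,1)$ and widths $(2,4)$. If $i=N$, take the transposed block in the
layers $N-1,N$. If $1<i<N$, take the layers $i-1,i,i+1$ with channels $(1,2,2,1)$ and widths
$(6,3,6)$.

In each case, Proposition~\ref{prop:open} or Lemma~\ref{lem:examples}(a) provides a reduction
$\pi_0$ of the block with a trap $(V_0,U,\Omega)$. Give all other layers width one, and delete all
surplus channels, so that these layers become scalars $\kappa_1,\dots,\kappa_r$. Scalar factors do
not affect the three kinds of reductions, and substituting a power of $z$ for $z$ is an isometry.
The whole network therefore has the reduction
\[
 (\kappa,w)\longmapsto\kappa_1\cdots\kappa_r\,\pi_0(w)=\pi_0(w^\kappa),
\]
where $w^\kappa$ is obtained by multiplying the second layer of the block by
$\kappa_1\cdots\kappa_r$. This product is nonzero over $U$, since $0\notin U$. Hence $V_0$, $U$ and
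$\{(\kappa,w):w^\kappa\in\Omega\}$ form a trap.
\end{proof}

Trajectories obtained from proper reductions form a null set, so they leave room for results that
hold for almost every initialization. We do not know whether Theorem~\ref{thm:global} extends in
that sense to deeper networks or to several output channels, with a number of hidden channels that
is independent of the filter widths. Theorem~\ref{thm:open} shows that $c$ hidden channels do not
suffice for $c\ge2$ input and output channels. Theorem~\ref{thm:deep} shows that a proof for
networks violating \eqref{eq:star} cannot proceed by bounding all trajectories.

\appendix
\section{Proof of Lemma~\ref{lem:examples}}

\subsection{Three layers with scalar input and output}

Grade modulo $3$ with $e^{(0)}=e^{(3)}=0$, $e^{(1)}=(2,0)$ and $e^{(2)}=(1,0)$. Then impose two
symmetries. The first is $(W_1,W_2,W_3)\mapsto(W_3^\top,W_2^\top,W_1^\top)$, which preserves the
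final filter. The second reverses all filters and exchanges the two channels at both hidden levels;
it reverses the final filter. The remaining weights are
\[
 W_1=W_3^\top=\begin{pmatrix}\alpha z^2+\beta z^5\\ \alpha z^3+\beta\end{pmatrix},\qquad
 W_2=\begin{pmatrix}\rho z^2&\sigma z\\ \sigma z&\rho\end{pmatrix}.
\]
The space $\cV_0$ has the basis $(1-z^6)^2$, $z^3+z^9$, $z^6$. Put $\gamma=2(\rho+\sigma)$.
Expanding $W_3W_2W_1$ shows that its coordinates in this basis are
\[
 (A,B,C)=\bigl(\rho\beta^2,\ \gamma\alpha\beta,\ \gamma(\alpha^2+\beta^2)\bigr).
\]
Let $V_0=(1,0,1)$, that is, $V_0=1-z^6+z^{12}$, and let $U=\{A>0,\ 2|B|<C\}$. On $\pi^{-1}(U)$ we
have $\beta\ne0$, $\gamma\ne0$ and $|\alpha|\ne|\beta|$. So
$\Omega=\pi^{-1}(U)\cap\{|\beta|<|\alpha|\}$ is open and relatively closed. For fixed $\gamma$, the
Jacobian determinant with respect to $(\rho,\alpha,\beta)$ is
$2\gamma^2\beta^2(\beta^2-\alpha^2)\ne0$. On $\Omega$ we have $B\ne0$, so $V_0\notin\pi(\Omega)$.
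Finally, taking $\alpha=\gamma=1$ and $\rho=\beta^{-2}$ and letting $\beta\to0$ gives points of
$\Omega$ whose images tend to $V_0$. Thus $(V_0,U,\Omega)$ is a trap. \qed

\subsection{Two layers with a long second filter}

Put $k=k_1\ge3$ and $p=k_2-1\ge k+1$. Let $j=1$ if $k$ divides $p$, and $j=0$ otherwise. Then
$l=\lfloor(p-j)/k\rfloor\ge1$, $j+1<k$ and $j+lk<p$. So each of the residue classes of $j$ and
$j+1$ modulo $k$ has exactly $l+1$ members in $\{0,\dots,p\}$. Grade modulo $k$ with
$e^{(0)}=(0,-1)$, $e^{(1)}=(-1,0)$ and $e^{(2)}=j$. Writing $u=z^k$, the remaining weights are
\[
 W_1=\begin{pmatrix}\sigma_1z^{k-1}&\rho_1\\ \sigma_2&\rho_2z\end{pmatrix},\qquad
 W_2=\bigl(z^{j+1}A_1(u),\ z^jA_2(u)\bigr),\qquad\deg A_1,\deg A_2\le l .
\]
The final filter is $(z^jv_1(u),z^{j+1}v_2(u))$, where
\[
 v_1=\sigma_1uA_1+\sigma_2A_2,\qquad v_2=\rho_1A_1+\rho_2A_2 .
\]
We identify $\cV_0$ with the pairs $(v_1,v_2)$ of degrees at most $l+1$ and $l$, a space of dimension
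$2l+3$. With $\delta(u)=\sigma_1\rho_2u-\sigma_2\rho_1$ we have
\begin{equation}\label{eq:adj}
 \rho_2v_1-\sigma_2v_2=\delta A_1,\qquad\sigma_1uv_2-\rho_1v_1=\delta A_2 .
\end{equation}

Let $V_\tau=((u-1)^2+\tau,\,1)$ and $I=[\frac12,\frac32]$. Let $U$ be an open neighborhood of $V_0$ on
which $v_1,v_2,uv_2$ are linearly independent, $v_2>0$ on $I$, and $v_1>0$ at both endpoints of $I$.
By \eqref{eq:adj}, $\delta$ is a nonzero polynomial on $\pi^{-1}(U)$. Let $\Omega$ be the set of points
of $\pi^{-1}(U)$ for which there is $u_0\in I$ with $\delta(u_0)=0$ and $v_1(u_0)\le0$. This set is
relatively closed.

On $\Omega$, the four numbers $\sigma_1,\sigma_2,\rho_1,\rho_2$ are nonzero, since $\delta\neq0$ and
$u_0\ne0$. By \eqref{eq:adj}, $\rho_2v_1(u_0)=\sigma_2v_2(u_0)\ne0$. Hence $v_1(u_0)<0$, and the simple
zero $u_0$ of $\delta$ is interior to $I$. So $\Omega$ is open.

By \eqref{eq:adj}, the variations of $(A_1,A_2)$ produce a space of dimension $2l+2$, which is
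annihilated by the functional
$(\tilde v_1,\tilde v_2)\mapsto\rho_2\tilde v_1(u_0)-\sigma_2\tilde v_2(u_0)$. The derivatives in
$\rho_1$ and $\rho_2$ are $(0,A_1)$ and $(0,A_2)$. They are not both annihilated, because
$v_2(u_0)\ne0$. So $\dd\pi$ is surjective on $\Omega$.

For small $\tau<0$, the weights $\sigma_1=\sigma_2=\tau$, $\rho_1=\rho_2=1$, $A_1=(u-1)/\tau$ and
$A_2=1-A_1$ lie in $\Omega$ and produce $V_\tau$. For $\tau>0$, the first entry of $V_\tau$ is positive
on $I$, so $V_\tau\notin\pi(\Omega)$. Thus $(V_0,U,\Omega)$ is a trap. \qed

\end{document}
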